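# The limit of accuracy of higher-order expansions for Bayesian empirical likelihood of a mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** The posterior of a scalar mean under a Cressie–Read empirical likelihood with power parameter $\lambda$ has an asymptotic expansion of every fixed order. We find how accurate this expansion can be made when its order may be any number up to the sample size $n$. Suppose that the prior is positive and analytic, the observations are unbounded with a finite moment of order above four, and $\lambda\ge0$ or $\lambda<-1$. Then the least error is almost surely $\exp[-\{1+o(1)\}ns^2/\{2(\lambda+1)^2M^2\}]$, where $s^2$ is the sample variance and $M$ is the largest absolute residual. For normal data and the usual empirical likelihood this is $\exp[-\{1+o(1)\}n/(4\log n)]$. No polynomial correction of degree $O(n)$ to the normal density has a better exponent, however its coefficients are chosen. Under the same prior and moment conditions, an error geometric in $n$ is attainable for these $\lambda$ exactly when the observations are bounded. For the exponentially tilted empirical likelihood it is attainable exactly when they have an exponential moment.

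**Keywords and phrases:** Cressie–Read divergence, exponentially tilted empirical likelihood, lower bound, optimal truncation, posterior expansion.

## 1. Introduction

Empirical likelihood, due to Owen [11], supplies a likelihood for a parameter that is defined only through a moment condition. Lazar [9] proposed combining it with a prior, and Schennach [13] gave a Bayesian justification of its exponentially tilted version. Both belong to the Cressie–Read family studied by Baggerly [1], in which they have power parameters $\lambda=0$ and $\lambda=-1$.

The resulting posteriors have no closed form and are usually studied through expansions. Fang and Mukerjee [4] and Turbatu [15] used the first few terms to examine credible sets, and Vexler, Tao and Hutson [16] treated the posterior mean. Zhong and Ghosh [17], following the parametric work of Johnson [6], gave an expansion of the posterior distribution function to any order $K$, with remainder $O(n^{-(K+1)/2})$. More recent work includes Edgeworth expansions of parametric posteriors [8], Laplace expansions in high dimension [7], and Gaussian approximation of empirical likelihood posteriors by expectation propagation [10]. These are results for a fixed order of approximation. They do not say how much can be gained by continuing to add terms.

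This article answers that question for the expansion of [17], in the case of a scalar mean and a positive analytic prior. For unbounded observations with more than two moments and $\lambda\ne-1$, put
$$N=\frac{\sum_{i=1}^n(X_i-\bar X)^2}{(\lambda+1)^2\max_i(X_i-\bar X)^2}.$$
We show that the expansion of order $\lfloor N\rfloor$ has error $e^{-N/2+o(N)}$. With more than four moments, no order up to $n$ improves this exponent, and neither does any other polynomial correction of degree $O(n)$. The range $K\le n$ is a natural one, since the expansion of order $K$ uses $K+2$ sample moments and $n$ moments already determine the sample.

Exponential tilting behaves differently. It reaches an error $e^{-cn}$ if and only if the observations have an exponential moment. When they do not, we find its exact exponent among corrections of degree $O(N)$, for a suitably redefined and much larger $N$.

Stopping a divergent series near its least term is a classical device; see Berry and Howls [2] for integrals with a fixed analytic phase. Here the phase is random, and its singularities approach the mode as $n$ grows. Their source is known. Schennach [14] traced the failure of empirical likelihood under misspecification to the poles of its weights. Ghosh and Chaudhuri [5] showed that at a fixed false parameter value the Lagrange multiplier is pinned by the most extreme observation. We study the point at which this pinning begins, and prove that an analytic function of moderate growth cannot follow the posterior through it. The tools are the two-constants theorem and a Phragmén–Lindelöf estimate, much as in the classical theory of overconvergence. To our knowledge, neither the upper nor the lower bound has appeared before.

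## 2. Basic settings

Let $X_1,X_2,\ldots$ be independent copies of a nondegenerate real random variable with mean $\theta_0$. Write
$$x_i=X_i-\bar X,\qquad s^2=n^{-1}\sum_{i=1}^nx_i^2,\qquad M=\max_{i\le n}|x_i|.$$
As in [17], fix $\lambda\ge0$ or $\lambda\le-1$, and put $a=\lambda+1$. For $\theta$ strictly between the smallest and largest observations, let $\hat w_i(\theta)$ minimize
$$\frac{2}{\lambda(\lambda+1)}\sum_{i=1}^n\{(nw_i)^{-\lambda}-1\}$$
over probability vectors with $\sum w_iX_i=\theta$. The cases $\lambda=0$ and $\lambda=-1$ are defined as limits.

Let $y=\sqrt n(\theta-\bar X)/s$, and let $R_n=(Y_{(1)},Y_{(n)})$ be its range. Put $\ell(y)=-\sum\log\{n\hat w_i(\theta)\}\in[0,\infty]$, with $\ell=\infty$ outside $R_n$. For a prior density $\rho$, the posterior density of $y$ is $\pi=L/\int L$, where
$$L(y)=e^{-\ell(y)}\rho(\bar X+sy/\sqrt n)/\rho(\bar X).$$
Its distribution function is denoted by $\Pi$.

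The terms of the expansion are the Taylor coefficients in
$$\exp\{-\ell(\epsilon y)/\epsilon^2\}\,\frac{\rho(\bar X+\epsilon sy/\sqrt n)}{\rho(\bar X)}=\sum_{k\ge0}A_k(y)\epsilon^k. \tag{2.1}$$
Each $A_k$ is $e^{-y^2/2}$ times a polynomial of degree at most $3k$. Let $Z_k=\int_{R_n}A_k$, and let $\sum D_k\epsilon^k$ be the formal reciprocal of $\sum Z_k\epsilon^k$. Set
$$\pi_K=\sum_{j+k\le K}D_jA_k,\qquad \Pi_K(\xi)=\int_{Y_{(1)}}^\xi\pi_K(y)\,dy.$$
This $\Pi_K$ is the approximation $\sum_{i\le K}\gamma_i(\xi,n)n^{-i/2}$ of [17, Theorem 2]. Its error, and the least error over orders up to $n$, are
$$\Delta_K=\sup_{\xi\in R_n}|\Pi(\xi)-\Pi_K(\xi)|,\qquad \Delta^*=\min_{0\le K\le n}\Delta_K.$$

We compare these with the error of the best polynomial correction,
$$\mathcal E_d=\inf_G\ \sup_{\xi\in R_n}|\Pi(\xi)-G(\xi)|.$$
The infimum is over all real $G$ with $G'(y)=P(y)e^{-y^2/2}$ for a polynomial $P$ of degree at most $d$. The coefficients of $P$ may depend on the data and the prior in any way. Clearly $\mathcal E_{3K}\le\Delta_K$.

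Finally, define $T>0$ by
$$T=\frac1{|a|M}\quad(a\ne0),\qquad\qquad \sum_{i=1}^nx_i^2e^{T|x_i|}=2\sum_{i=1}^nx_i^2\quad(a=0),$$
and put $N=ns^2T^2$. We speak of the *heavy case* if $a\neq0$ and $X_1$ is unbounded, or if $a=0$ and $Ee^{c|X_1|}=\infty$ for every $c>0$. Otherwise we speak of the *light case*.

## 3. Lemmas

Two assumptions are in force throughout.

**Assumption 1.** $E|X_1|^q<\infty$ for some $q>2$.

**Assumption 2.** The prior density $\rho$ is real analytic near $\theta_0$. It is positive and continuous on the interior of the convex hull of the support of $X_1$.

We work on an event of probability one on which the required strong laws hold, and all later arguments are deterministic. Constants $c,C$ may depend on $\lambda$, $\rho$ and the sequence of observations, but not on $n$ or $K$.

We have $n^{-1}\sum|x_i|^q=O(1)$, so $M=O(n^{1/q})$. Also $TM$ is bounded away from zero. Hence, for large $n$,
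$$N\ge cn^{1-2/q},\qquad [-c\sqrt n,c\sqrt n]\subset R_n,\qquad \int L\le C\sqrt n. \tag{3.1}$$
In the heavy case $T\to0$, so $N=o(n)$. In the light case $T$ stays bounded away from zero. For $a=0$, both statements follow by applying the strong law to $n^{-1}\sum x_i^2e^{c|x_i|}$.

We now rescale. Put
$$u=y/\sqrt N,\qquad F(u)=\ell(\sqrt Nu)/N,\qquad p(u)=\rho(\bar X+s^2Tu)/\rho(\bar X).$$
Let $\beta=N/n$ and $v_i=Tx_i$, and let $Q$ be the probability measure $N^{-1}\sum v_i^2\delta_{v_i}$. Let $\chi(z)=(1-az)^{-1/a}$, with the principal branch, and $\chi(z)=e^z$ if $a=0$. Define
$$J(t)=\int\frac{\chi(tv)-1}{v}\,dQ,\quad B(t)=\int\frac{\chi(tv)-1-tv}{v^2}\,dQ,\quad V(t)=\int\frac{\log\chi(tv)-tv}{v^2}\,dQ,$$
$$U=\frac{J}{1+\beta B},\qquad H=\beta^{-1}\log(1+\beta B)-V. \tag{3.2}$$
The first lemma expresses the likelihood through the multiplier $t$.

**Lemma 1.** *On the interval $\mathcal I=\{t\in\mathbb R: atv_i<1\text{ for all }i\}$, the function $U$ is strictly increasing and $F\{U(t)\}=H(t)$. Outside $U(\mathcal I)$ we have $F=\infty$. If $a\ge0$, then $\sqrt N\,U(\mathcal I)=R_n$. The function $F$ is nondecreasing on $[0,\infty)$ and nonincreasing on $(-\infty,0]$.*

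*Proof.* By convexity, positive feasible weights are optimal if and only if they satisfy the Lagrange condition. This says that $w_i^{-a}$, or $\log w_i$ if $a=0$, is an affine function of $v_i$. An affine function that is positive at every $v_i$ is positive at their mean $0$. So the condition reads $w_i=\chi(tv_i)/\sum_j\chi(tv_j)$ with $t\in\mathcal I$.

Since $\sum v_i=0$, the denominator equals $n(1+\beta B)$. The constraint is $\sum w_iv_i=\beta u$, which gives $u=U(t)$, and then $\ell=NH(t)$.

The quantity $k_i=v_i/(1-atv_i)$ increases with $v_i$. Therefore $\beta U'$, which is the covariance of $v_i$ and $k_i$ under the weights, is positive. Also $NH'=\sum(nw_i-1)k_i$ has the sign of $t$. If $a\ge0$, the weights concentrate on an extreme observation as $t$ approaches either end of $\mathcal I$. □

Next we show that the log likelihood is nearly quadratic in the complex disc $|u|<1$.

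**Lemma 2.** *Fix $r_0<1$. In the heavy case, for large $n$, the function $\psi(u)=1/2-F(u)/u^2$ extends analytically to $|u|\le r_0$, with $\psi(0)=0$, and $\psi\to0$ uniformly there. Also $Q\to\delta_0$ weakly, and $p\to1$ uniformly on compact subsets of $\mathbb C$. In either case, these conclusions hold along any subsequence if $T$ is replaced in the rescaling by numbers $0<T'\le T$ with $T'\to0$.*

*Proof.* We have $\beta\to0$, and $Q(|v|>c)\le C(T/c)^{q-2}\to0$ for each $c>0$.

Let $|t|\le r_1<1$. If $a\neq0$, the integrands defining $J,B,V$ are uniformly bounded, because $|av|\le1$ on the support of $Q$. If $a=0$, they are bounded by $Ce^{r_1|v|}$, which is uniformly integrable because $\int e^{|v|}dQ\le2$. Hence
$$J\to t,\qquad B\to(1+a)t^2/2,\qquad V\to at^2/2$$
uniformly. So $U\to t$ and $H\to t^2/2$ locally uniformly in the unit disc.

By Rouché's theorem, $U$ has an analytic inverse on $|u|\le r_0$ that is real for real $u$ and converges to the identity. Thus $F=H\circ U^{-1}\to u^2/2$. For each $n$ we have $U=t+O(t^2)$ and $H=t^2/2+O(t^3)$, so $\psi$ is analytic with $\psi(0)=0$. The maximum principle gives $\psi\to0$. The statement about $p$ follows from Assumption 2. The same proof applies to $T'$. □

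We shall use the following classical facts. If $P$ has degree at most $d$ and $|P|\le m$ on $[-Y,Y]$, then [3]:

- $|P'|\le d^2m/Y$ on $[-Y,Y]$ (Markov);
- $|P(y)|\le m(1+2|y|/Y)^d$ for complex $y$ (Bernstein);
- the coefficient of $y^d$ is at most $m(2/Y)^d$ in absolute value (Chebyshev).

We also use the two-constants theorem [12]. Let $f$ be analytic on a bounded domain with $\log|f|\le\alpha$, and let $\log|f|\le\alpha'$ on a part of the boundary with harmonic measure $h(z)$. Then $\log|f(z)|\le h(z)\alpha'+\{1-h(z)\}\alpha$. In the upper or lower half of the disc $|z|<Y$, the semicircle has harmonic measure at most $C|\operatorname{Im}z|/Y$ at points with $|z|\le Y/2$.

**Lemma 3.** *Let $G'(y)=P(y)e^{-y^2/2}$, with $P$ real of degree at most $d$. Suppose $|G|\le2$ on $[-Y,Y]$, where $Y=\gamma\sqrt d\ge1$ and $0<\gamma\le1$. Then, with $C$ depending only on $\gamma$,*

1. *$|P|\le e^{Cd}$ on $[-Y,Y]$;*
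2. *$|G'(y)|\le e^{-y^2/4}$ for real $|y|\ge C\sqrt d$;*
3. *$\log|G(y)|\le1+C\sqrt d\,|\operatorname{Im}y|$ for complex $|y|\le Y/2$.*

*Proof.* Let $m=\max_{[-Y,Y]}|P|$. By Markov's inequality, $|P|\ge m/2$ on a subinterval of length $Y/(2d^2)$. Integrating by parts and using Markov's inequality again,
$$\frac{m^2}{8d^2}\le\int_{-Y}^YP^2=\int_{-Y}^YG'(y)P(y)e^{y^2/2}\,dy\le12d^2me^{d/2}.$$
This proves part 1. Bernstein's inequality then gives $|P(y)|\le\exp(Cd+2\sqrt d\,|y|/\gamma)$, which proves part 2. It also shows that $|G|\le e^{Cd}$ on the disc $|y|\le Y$. The two-constants theorem in each half of this disc gives part 3. □

## 4. Main result

We begin with the accuracy that can be attained. No moment beyond Assumption 1 is needed, although the expansion contains sample moments of very high order.

**Theorem 1** (Optimal Truncation). *Under Assumptions 1 and 2, the following hold almost surely. In the heavy case,*
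$$\Delta_{\lfloor N\rfloor}\le\int_{\mathbb R}|\pi-\pi_{\lfloor N\rfloor}|\le e^{-N/2+o(N)}.$$
*In the light case, $\limsup n^{-1}\log\Delta^*<0$.*

*Proof.* See Appendix A. □

For the lower bound, let
$$\varepsilon=\sum_{|x_i|>M/2}x_i^2\Big/\sum_{i=1}^nx_i^2$$
be the share of the sum of squares carried by the extreme observations. For $a\ne0$,
$$1/(a^2N)\le\varepsilon\le CM^{2-q}. \tag{4.1}$$

**Theorem 2** (Barrier for Analytic Approximations). *Let Assumptions 1 and 2 hold, with $\lambda\ne-1$ and $X_1$ unbounded. Fix $0<\delta\le1/3$ and put $\omega=\varepsilon^{1/2-\delta}$. Almost surely, every sequence of functions $G_n$ that are analytic and bounded by $e^{O(N)}$ on the rectangles*
$$|\operatorname{Re}y|<2\sqrt N,\qquad|\operatorname{Im}y|<\omega\sqrt N \tag{4.2}$$
*satisfies*
$$\sup_{-2\sqrt N<\xi<2\sqrt N}|\Pi(\xi)-G_n(\xi)|\ge e^{-N/2-o(N)}.$$

*Proof.* See Appendix D. □

The two bounds match, which gives the main result.

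**Theorem 3** (Exact Exponent). *Let Assumptions 1 and 2 hold, in the heavy case. Almost surely, $\log\mathcal E_d\sim-N/2$ for every sequence $d\ge3N$ such that either*

*(a) $d=O(N)$; or*

*(b) $d=O(n)$, provided that $\lambda\ne-1$ and $q>4$.*

*In particular, if $X_1$ is unbounded, $\lambda\ne-1$ and $q>4$, then*
$$\log\Delta^*\sim-\frac{ns^2}{2(\lambda+1)^2M^2}\qquad\text{a.s.} \tag{4.3}$$

*Proof.* The upper bounds follow from Theorem 1. Since $\mathcal E_{3n}\le\Delta^*\le\Delta_{\lfloor N\rfloor}$ for large $n$, only the lower bound on $\mathcal E_d$ remains. We may increase $d$. We may also restrict attention to approximations $G$ with error at most $1$, so that $|G|\le2$ on $R_n$. Since $d=O(n)$, Lemma 3 applies with a fixed $\gamma$ by (3.1).

Suppose $\lambda\ne-1$. In case (a), take $\delta=1/3$ and increase $d$ to $\lceil\min(n,N/\omega^2)\rceil$. In case (b), increase $d$ to $\max(d,n)$ and choose $\delta$ with $(q-2)(1-2\delta)\ge2$. Then (4.1) gives $\omega^2\le CM^{-2}\le CN/n$.

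In both cases $d/N\to\infty$ and $d\omega^2=O(N)$. By part 3 of Lemma 3,
$$\log|G|\le1+C\omega\sqrt{dN}=O(N)$$
on the rectangle (4.2). Its real section lies in $R_n$ for large $n$, so Theorem 2 gives the lower bound.

Now suppose $\lambda=-1$ and $d=O(N)$. By part 2 of Lemma 3, there is a constant $u_1\ge2$ such that $G$ varies by at most $\sqrt Ne^{-N}$ on each of the two intervals $u_1\le|u|\le u_1+1$. These lie in $R_n$ for large $n$. By Lemma 5 in Appendix B, together with (3.1) and $p\to1$, one of them has posterior mass at least $e^{-N/2-o(N)}$. So the error at one of its endpoints is at least $e^{-N/2-o(N)}$. □

We can now say exactly when a geometric rate is possible.

**Corollary 1** (Geometric Accuracy). *Let Assumptions 1 and 2 hold with $q>4$. Almost surely, $\limsup n^{-1}\log\Delta^*<0$ in the light case, and $n^{-1}\log\Delta^*\to0$ in the heavy case. Moreover, write $\Delta^*_\lambda$ to show the dependence on $\lambda$. If $X_1$ is unbounded and $\lambda\ne-1$, then $\log\Delta^*_{-1}/\log\Delta^*_\lambda\to\infty$ almost surely.*

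*Proof.* The light case is in Theorem 1, and the heavy case with $\lambda\ne-1$ follows from (4.3).

In the heavy case with $\lambda=-1$, we may assume by reflection that $Ee^{cX_1}=\infty$ for all $c>0$. Put $\Lambda(c)=\log(n^{-1}\sum e^{cx_i})$. The weights proportional to $e^{cx_i}$ correspond to $\theta-\bar X=\Lambda'(c)$ and $\ell=n\Lambda(c)$. Convexity gives $\Lambda(c)\le c\Lambda'(c)$, while $\Lambda(c)\to\infty$ for each fixed $c>0$. Hence the value of $c$ corresponding to a fixed $\theta>\theta_0$ tends to zero, and $\ell\le nc(\theta-\bar X)=o(n)$ there.

By Lemma 1, Assumption 2 and (3.1), every fixed interval $[\theta_1,\theta_1+1]$ with $\theta_1>\theta_0$ therefore has posterior mass $e^{-o(n)}$. Take $\theta_1$ large. By part 2 of Lemma 3 with $d=3n$, any $G$ with error at most $1$ varies by at most $e^{-c'n}$ over this interval, for some $c'>0$. Thus $e^{-o(n)}\le\mathcal E_{3n}\le\Delta^*\le\Delta_0\le1$.

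For the last assertion, (4.3) shows that $-\log\Delta_\lambda^*$ has order $n/M^2=o(n)$. If $X_1$ has an exponential moment, the light case of Theorem 1 finishes the proof. Otherwise, the scale $T$ for $a=0$ satisfies $TM\to\infty$. Indeed, $Q\to\delta_0$ and $\int e^{|v|}dQ=2$ are incompatible with supports that stay bounded along a subsequence. The heavy case of Theorem 1 now gives the assertion. □

For skewed populations the restriction on the order can be removed, if the error is measured on the whole line.

**Corollary 2.** *Under the conditions of (4.3), suppose also that $E(X_1-\theta_0)^3\ne0$. Then (4.3) holds with $\Delta^*$ replaced by $\inf_{K\ge0}\sup_{\xi\in\mathbb R}|\Pi(\xi)-\Pi_K(\xi)|$.*

*Proof.* The upper bound follows from the integral bound in Theorem 1. Expanding (3.2) gives
$$\ell(y)=y^2/2-c_3y^3+O(y^4),\qquad c_3=\frac{\sum x_i^3}{3(ns^2)^{3/2}},$$
and $|c_3|$ has exact order $n^{-1/2}$. The coefficient of $y^{3K}$ in $\pi_K(y)e^{y^2/2}$ is $c_3^K/(Z_0K!)$.

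Suppose $K\ge1$ and the error on $\mathbb R$ is at most $1$. Part 1 of Lemma 3 with $\gamma=1$, and Chebyshev's bound, give $|c_3|^K/K!\le C^KK^{-3K/2}$. Hence $K\le Cc_3^{-2}=O(n)$, and Theorem 3(b) applies. □

*Remark 1.* Theorem 2 is not confined to polynomial corrections. The normal distribution function satisfies $|\Phi(\zeta)|\le1+|\operatorname{Im}\zeta|e^{(\operatorname{Im}\zeta)^2/2}$ for complex $\zeta$. So the same lower bound holds for every mixture of normal distributions whose standard deviations, on the scale of $y$, are at least $\omega$. The number of components is arbitrary, and $\omega\to0$.

## 5. Examples

We evaluate the exponent for normal data and for the gamma and $t$ populations used in the simulations of [17]. The prior may be normal or Cauchy, and the displayed rates are for $\lambda\ne-1$.

### 5.1. Normal distribution

Here $M^2/s^2\sim2\log n$ almost surely, so
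$$\log\Delta^*\sim-\frac{n}{4(\lambda+1)^2\log n}.$$
The choice $\lambda=2$ made in [17] therefore has one ninth of the exponent of the usual empirical likelihood. Exponential tilting attains a geometric rate.

### 5.2. Gamma distribution

With shape parameter $k$, we have $M^2/s^2\sim(\log n)^2/k$ almost surely, so
$$\log\Delta^*\sim-\frac{kn}{2(\lambda+1)^2(\log n)^2}.$$
Corollary 2 applies, and exponential tilting again attains a geometric rate.

### 5.3. Student distribution

With six degrees of freedom, $M/n^{1/6}$ has a Fréchet limit law. By (4.3), $-n^{-2/3}\log\Delta^*$ converges in distribution to a positive, nondegenerate random variable. Exponential tilting has an exponent of larger order, but it does not attain a geometric rate.

## 6. Discussion

The first correction term of the posterior is the same for every $\lambda$. The accuracy that can ultimately be reached depends on $\lambda$, and for $\lambda\ne-1$ and unbounded data it is decided by the largest residual.

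We have treated only a scalar mean. This suffices to limit what any theorem for general estimating functions can claim, but the exact exponent for such functions remains to be found. Orders beyond $O(n)$ are covered only in the setting of Corollary 2. For exponential tilting without an exponential moment, and for the other members when $2<q\le4$, Theorem 3 gives the exact exponent only among corrections of degree $O(N)$.

## Appendix A: Proof of the truncation theorem

The next lemma is valid for any positive value of the scale $T$. The quantities $\pi$ and $\pi_K$ do not depend on this scale.

**Lemma 4.** *Let $1/2\le r_0<1$, $0<\eta\le1/4$ and $2\le N\le n$. Suppose $\psi$ and $p$ are analytic on $|u|\le r_0$, with $|\psi|\le\eta$ and $|p|\le2$ there. Put*
$$N'=(1-2\eta)r_0^2N,\qquad b_k=\{k/(eN')\}^{k/2},\qquad b_0=1.$$
*Then, for large $n$ and all $K\le N$, $\int_{\mathbb R}|\pi-\pi_K|\le Cnb_{K+1}$.*

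*Proof.* The left side of (2.1) equals $p(\epsilon u)\exp\{-y^2/2+y^2\psi(\epsilon u)\}$. Cauchy's estimate gives
$$|A_k(y)|\le\bar A_k(y):=2(|u|/r_0)^ke^{-(1-2\eta)y^2/2}.$$
The function $k\log z-z^2/2$ has second derivative at most $-1$ on $z>0$. Hence $\int|z|^ke^{-z^2/2}dz\le2\sqrt{2\pi}(k/e)^{k/2}$, and so $\int\bar A_k\le Cb_k$.

Let $m\le N$, and let $I$ be the set of $y$ with $|u|\le r_0(1-1/N)$. On $I$ the series converges to $L$ at $\epsilon=1$, and $|L-\sum_{k\le m}A_k|\le N\bar A_{m+1}$. Off $I$ we have $\bar A_k\le8\bar A_{m+1}$ for $k\le m$. Also, Lemma 1 gives $\ell\ge N'(1-1/N)^2/2$ off $I$. Since $b_k\ge e^{-N'/2}$ for every $k$,
$$\int_{I^c}L\le C\sqrt n\,e^{-N'/2}\le C\sqrt n\,b_{m+1}.$$
Together these bounds give
$$\int_{\mathbb R}\Big|L-\sum_{k\le m}A_k\Big|\le Cnb_{m+1},\qquad m\le N. \tag{A.1}$$

We turn to the normalization. By dominated convergence,
$$S_k:=\sum_{j=1}^{k-1}\frac{b_jb_{k-j}}{b_k}\le2\sum_{1\le j\le k/2}(j/k)^{j/2}\longrightarrow0\qquad(k\to\infty),$$
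and $S_k$ does not depend on $N'$. For large $n$ we have $Z_0\ge1$ and $|Z_k|\le Cb_k$. The recursion $Z_0D_k=-\sum_{j=1}^kZ_jD_{k-j}$ gives
$$|D_k|/b_k\le C+CS_k\max_{j<k}|D_j|/b_j.$$
Since $CS_k\le1/2$ from some fixed $k$ on, induction gives $|D_k|\le Cb_k$ for all $k$.

Put $D=\sum_{j\le K}D_j$. By (A.1),
$$\int|\pi_K-DL|\le Cn\sum_{j\le K}b_jb_{K+1-j}\le Cnb_{K+1}.$$
By construction $\int_{R_n}\pi_K=1$, and $L$ vanishes outside $R_n$. Therefore $\int|DL-\pi|=|D\int L-1|\le\int|\pi_K-DL|$, and the lemma follows. □

*Proof of Theorem 1.* In the heavy case, Lemma 2 allows any fixed $r_0$ and $\eta$ in Lemma 4. With $K=\lfloor N\rfloor$, and using $\log n=o(N)$,
$$\limsup N^{-1}\log\int|\pi-\pi_K|\le-\tfrac12\left[1+\log\{(1-2\eta)r_0^2\}\right].$$
Now let $r_0\to1$ and $\eta\to0$.

In the light case, replace $T$ by $1/j$. We claim that for some fixed $j$, the hypotheses of Lemma 4 hold for all large $n$ with $r_0=1/2$ and $\eta=1/4$. Otherwise there would be a sequence $n_j\ge j^3$ along which they fail with $T'=1/j$, contrary to Lemma 2. For this fixed $j$, $N'$ has exact order $n$. Taking $K=\lfloor N'\rfloor$ gives $\Delta^*\le e^{-N'/2+o(n)}$. □

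## Appendix B: Behavior of the log likelihood beyond the quadratic range

Lemma 2 describes $F$ for $|u|<1$. For exponential tilting, $F$ stops growing on one side of this range.

**Lemma 5.** *In the heavy case with $a=0$, for each fixed $u_2>0$,*
$$\min\{F(u_2),F(-u_2)\}\le1/2+o(1).$$

*Proof.* Since $\int(e^{|v|}-1)dQ=1$, we may reflect the sample so that $\int_{v>0}(e^v-1)dQ\ge1/2$. As $Q\to\delta_0$, for each fixed $b>0$ we eventually have $\int_{v>b}e^vdQ\ge1/3$. The integrand of $J(t)$ is positive for $t>0$. It follows that $J(t)\to\infty$ for each fixed $t>1$. So the solution $t_n>0$ of $J(t_n)=u_2+1$ satisfies $\limsup t_n\le1$.

Splitting the integral for $B$ at $b$ gives
$$0\le B(t_n)\le t_n^2/2+o(1)+J(t_n)/b.$$
As $b$ is arbitrary, $B(t_n)\le1/2+o(1)$. Therefore $U(t_n)\to u_2+1$. Since $V=0$, we also have $H(t_n)\le B(t_n)$. The result follows from Lemma 1. □

For $a\ne0$ the change is abrupt, and we must examine it on a fine scale. For the rest of this appendix, assume the conditions of Theorem 2. Reflect the sample if necessary so that $\max_iav_i=1$. The right endpoint of $\mathcal I$ is then $1$. Put
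$$\tau=\varepsilon^{\delta/8},\qquad r=\omega\tau^2,\qquad\varrho=1/(4\tau^2).$$
By (3.1) and (4.1), $\tau\to0$, $r$ is a fixed power of $\tau$, and
$$\omega\le\tau^2,\qquad\varepsilon=o(r^2\tau^4),\qquad N^{-1}=o(\tau^2),\qquad\log n=o(Nr^2). \tag{B.1}$$

Write $Q=Q_0+Q_1$, where $Q_1$ is the restriction of $Q$ to $\{av>1/2\}$. The mass of $Q_1$ is at most $\varepsilon$. A subscript $0$ or $1$ on $J,B,V$ means integration against $Q_0$ or $Q_1$. Define $U_0,H_0$ from $J_0,B_0,V_0$ by (3.2).

On the disc $|t-1|\le1/2$, we have $\operatorname{Re}(1-atv)\ge1/4$ on the support of $Q_0$. As in Lemma 2, $U_0$ and $H_0$ are analytic there and converge uniformly to $t$ and $t^2/2$.

On the support of $Q_1$, we have $|1-atv|\ge\operatorname{dist}(t,[1,\infty))/2$. Since $a\ge1$ or $a<0$, it follows that
$$|J_1|+|B_1|+|V_1|\le C\varepsilon/\operatorname{dist}(t,[1,\infty))$$
in the same disc. By (B.1),
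$$|U-U_0|+|H-H_0|=o(r\tau^2)\quad\text{where }\operatorname{dist}(t,[1,\infty))\ge r\tau^2/4. \tag{B.2}$$

Introduce the local coordinate $z$ by
$$u(z)=U_0(1+rz),\qquad|z|<2\varrho.$$
This is real for real $z$. Uniformly in $z$, we have $u(z)\to1$, $u'(z)=r\{1+o(1)\}$ and $|\operatorname{Im}u(z)|<\omega$. Let
$$\Omega=\{z:|z|<2\varrho,\ \operatorname{dist}(z,[0,\infty))>\tau^2/2\}.$$
For $z\in\Omega$, apply Rouché's theorem on the circle $|t-1-rz|=r\tau^2/4$, using (B.2). The equation $U(t)=u(z)$ has a unique root $t(z)$ inside this circle. The root is analytic in $z$, and
$$t(z)=1+rz+o(r\tau^2). \tag{B.3}$$

For negative $z\in\Omega$ the root is real and lies in $\mathcal I$. Thus $H\{t(z)\}$ continues $F\{u(z)\}$ analytically from the negative axis to $\Omega$. We write $F\{u(z)\}$ both for this continuation and for the true value at real $z$. If $a\ge1$ and $z$ is real, $t(z)\in(0,1)$ denotes the true multiplier given by Lemma 1.

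Finally, put
$$F_0(z)=H_0(1+rz)+c_0,\qquad W(z)=F_0(z)-F\{u(z)\},$$
with $c_0$ chosen so that $W(-1/2)=0$. By (B.2) and (B.3), $c_0=o(r)$. Uniformly on $|z|<2\varrho$, we have $F_0\to1/2$ and $F_0'=r\{1+o(1)\}$.

The next lemma says that $W$ is negligible off a thin neighborhood of the positive axis, but is not negligible on that axis. Let $\kappa=r^2$ if $a=1$, and $\kappa=r$ otherwise.

**Lemma 6.** *(i) $W=o(\kappa)$ uniformly on $\Omega\cap\{|z|\le5\}$.*

*(ii) $W\le C\omega$ on $(-2\varrho,2\varrho)$.*

*(iii) Uniformly for $1/4\le z\le3/4$,*
$$\begin{cases}W(z)\ge r^2\{z^2/2-o(1)\},&a=1,\\ W(z)\le-r\{(a-1)z-o(1)\},&a>1,\\ W(z)=-\infty,&a<0.\end{cases}$$

*Proof.* By (B.2) and (B.3), $W=o(r)$ throughout $\Omega$. This proves (i) for $a\ne1$, and (ii) for $z\le-1/2$. For $z\ge-1/2$, monotonicity of $F$ gives $W(z)\le F_0(z)-F_0(-1/2)\le C\omega$. We treat the remaining claims in three cases.

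*The case $a=1$.* Here $B=tJ$ and $V'=J$. Differentiating (3.2) gives $H'=tU'/(1-\beta tU)$. The same identity holds for $H_0$ and $U_0$. Writing $t_0=1+rz$, $t=t(z)$ and $u=u(z)$, we obtain
$$W'(z)=\frac{u'(z)(t_0-t)}{(1-\beta t_0u)(1-\beta tu)}=r\{1+o(1)\}\{1+rz-t(z)\},$$
both on $\Omega$ and on the real axis.

On $\Omega$ this is $o(r^2)$ by (B.3). Every point of $\Omega\cap\{|z|\le5\}$ is joined to $-1/2$ by a path of bounded length in $\Omega$, so (i) follows. On the real axis $t(z)<1$. Hence $W'\ge-2r^2\tau^2$ on $[-\tau^2,0]$, and $W'(z)\ge r^2z\{1-o(1)\}$ for $z\ge0$. Integrating from $-\tau^2$ gives (iii).

*The case $a>1$.* Let $1/4\le z\le3/4$, and evaluate all functions at $t=t(z)$. Since $t(-\tau^2)<t<1$, we have $t=1-o(r)$. On the support of $Q_1$ we have $a\le1/v<2a$, so
$$\max(0,\,aJ_1-C\varepsilon)\le B_1\le2aJ_1.$$
The equation $U(t)=u(z)$ can be written as
$$J_1-\beta u(z)B_1=(1+\beta B_0)\{u(z)-U_0(t)\}=rz\{1+o(1)\}.$$
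As $\beta\to0$, this gives $J_1=rz\{1+o(1)\}$. By the Cauchy–Schwarz inequality,
$$0\le V_1\le C\int\chi(tv)^{1/2}dQ_1\le C\{\varepsilon(\varepsilon+J_1)\}^{1/2}=o(r).$$
Therefore
$$H(t)-H_0(t)=B_1\{1+o(1)\}-V_1\ge arz-o(r).$$
Since $F_0(z)-H_0(t)=rz+o(r)$, (iii) follows.

*The case $a<0$.* Now $\chi(tv)$ stays bounded on the support of $Q_1$ as $t\uparrow1$. So $\sup U(\mathcal I)=U_0(1)+O(\varepsilon)<u(1/4)$ for large $n$, and Lemma 1 gives (iii). □

## Appendix C: An estimate across a slit

The following lemma concerns an analytic function that is very close, on a segment, to a function defined off a slit. It shows that a bound on the second function passes to the first, even on the slit.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $0<\tau<1/10$, $0\le\alpha_2\le\alpha_1$ and $\alpha_3\ge C_0(\alpha_1+1)/\tau$. Suppose that*

- *$g$ is analytic on $\{|z|\le4\}$, with $|g|\le e^{\alpha_1}$;*
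- *$f$ is analytic on $\mathcal D=\{|z|\le4,\ \operatorname{dist}(z,[0,\infty))\ge\tau^2\}$, with $|f|\le e^{\alpha_2}$;*
- *$|f-g|\le e^{-\alpha_3}$ on $[-2,-1/4]$.*

*Then $\log|g(z)|\le\alpha_2+1+4\alpha_1e^{-\pi/(12\tau)}$ for $|z|\le1$.*

*Proof.* Let $h$ be the harmonic measure of $[1/2,1]$ in the fixed domain
$$\{\operatorname{Re}\zeta>0,\ |\zeta|<1.9\}\setminus[1/2,1],$$
with $h=1$ on that segment. By positivity, and Hopf's lemma on the imaginary axis, there is an absolute constant $C_0$ with $h(\zeta)\ge\operatorname{Re}\zeta/C_0$ for $|\zeta|\le1.8$.

For $x\ge0$ we have $|\zeta^2+x|=|\zeta+i\sqrt x|\,|\zeta-i\sqrt x|\ge(\operatorname{Re}\zeta)^2$. Hence $z=-(\zeta+\tau)^2$ maps the closure of this domain into $\mathcal D$. It maps $[1/2,1]$ into $[-2,-1/4]$. The two-constants theorem gives
$$\log|f(z)-g(z)|\le\alpha_1+1-\alpha_3h(\zeta)\le0\qquad\text{if }\operatorname{Re}\zeta\ge\tau,\ |\zeta|\le1.8.$$
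Consequently the even function $\tilde g(\zeta)=g(-\zeta^2)$ satisfies $\log|\tilde g|\le\alpha_2+1$ whenever $|\operatorname{Re}\zeta|\ge2\tau$ and $|\zeta|\le1.7$.

It remains to treat the rectangle $|\operatorname{Re}\zeta|\le2\tau$, $|\operatorname{Im}\zeta|\le3/2$. On its boundary, and hence inside it, $\log|\tilde g|$ is at most the harmonic function
$$\alpha_2+1+2\alpha_1\frac{\cos\{\pi\operatorname{Re}\zeta/(6\tau)\}\cosh\{\pi\operatorname{Im}\zeta/(6\tau)\}}{\cosh\{\pi/(4\tau)\}}.$$
For $|\operatorname{Im}\zeta|\le1$, the last term is at most $4\alpha_1e^{-\pi/(12\tau)}$. □

## Appendix D: Proof of the barrier theorem

We compare the increments of $\Pi$ and $G_n$ over short intervals near $u=1$, after removing the smooth factor $e^{-NF_0}$.

*Proof of Theorem 2.* Suppose the conclusion fails. Then, for some $c>0$ and along a subsequence,
$$|\Pi-G_n|\le e^{-(1/2+c)N}\quad\text{on }(-2\sqrt N,2\sqrt N). \tag{D.1}$$
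Reflection preserves the hypotheses on $G_n$ and the convergence $p\to1$, so we may use the notation of Appendix B. Put $y(z)=\sqrt Nu(z)$ and
$$f(z)=e^{NF_0(z)}\left[\Pi\{y(z+N^{-1})\}-\Pi\{y(z)\}\right],$$
$$g(z)=e^{NF_0(z)}\left[G_n\{y(z+N^{-1})\}-G_n\{y(z)\}\right].$$
The function $g$ is analytic and bounded by $e^{CN}$ on $|z|\le\varrho$. Since $F_0\to1/2$, (D.1) gives
$$|f-g|\le e^{-cN/2}\quad\text{on }[-\varrho,\varrho]. \tag{D.2}$$

For real $z$,
$$f(z)=\int_z^{z+1/N}m(\zeta)\,e^{N\{F_0(z)-F_0(\zeta)\}}e^{NW(\zeta)}\,d\zeta,\qquad m(\zeta)=\frac{y'(\zeta)\,p\{u(\zeta)\}}{\int L}. \tag{D.3}$$
By (B.1), this formula also defines $f$ analytically on the set $\mathcal D$ of Lemma 7. The factor $e^{N\{F_0(z)-F_0(\zeta)\}}$ tends to $1$ uniformly. By Lemma 2, $\int L$ is bounded away from zero. With (3.1) and (B.1), this gives $\log|m|=O(\log n)=o(N\kappa)$. Part (i) of Lemma 6 therefore yields
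$$\sup_{\mathcal D}|f|\le e^{o(N\kappa)},\qquad f(-1/2)\ge e^{-o(N\kappa)}. \tag{D.4}$$

Next we improve the crude bound on $g$. Part (ii) of Lemma 6, (D.2) and (D.3) give $\log|g|\le CN\omega$ on $[-\varrho,\varrho]$. The two-constants theorem in each half of the disc $|z|\le\varrho$ then gives
$$\log|g|\le CN(\omega+1/\varrho)\le CN\tau^2\qquad(|z|\le4).$$

Apply Lemma 7 with $\alpha_1=CN\tau^2$, $\alpha_2=o(N\kappa)$ and $\alpha_3=cN/2$. Its conditions hold for large $n$, because $\kappa\le\tau^2$ and $(\alpha_1+1)/\tau=o(N)$. Since $\kappa$ is a fixed power of $\tau$, we have $\alpha_1e^{-\pi/(12\tau)}=o(N\kappa)$. Hence
$$\log|g|\le o(N\kappa)\qquad(|z|\le1). \tag{D.5}$$

If $a=1$, part (iii) of Lemma 6 and (D.3) give $f(1/2)\ge\exp[N\kappa\{1/8-o(1)\}]$. This contradicts (D.2) and (D.5).

If $a>1$ or $a<0$, part (iii) of Lemma 6, (D.3) and (D.2) give $|g|\le e^{-c'N\kappa}$ on $[1/4,1/2]$ for some $c'>0$. Apply the two-constants theorem in the unit disc slit along this segment, using (D.5). It gives $|g(-1/2)|\le e^{-c''N\kappa}$ for some $c''>0$. This contradicts (D.2) and (D.4). □
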